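# On the Stability of Sparse and Symmetric Matrix Updating in the Spectral and Maximum Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toint's sparse and symmetric update never increases the Frobenius norm of the error in a Hessian approximation. The effect of one update on the spectral norm and on the largest element of this error is examined. Over all steps and all sparsity patterns with a free diagonal and at most $m$ elements per row, the amplification is bounded independently of the dimension $n$ if and only if $m\le 7$. For $m\ge 8$ the worst case grows at least like a power of $n$. Its exact order is found for $m\le 64$ in every elementwise $\ell^p$ norm, and for larger $m$ the critical exponent is enclosed between asymptotically equal bounds. The uniform weightings of the diagonal that restore stability are determined for every $m\ge4$.

**1. Introduction.** The update of Toint [15], also found by Marwil [9], makes the smallest change in the Frobenius norm that satisfies the quasi-Newton equation and respects symmetry and sparsity. It acts on the error as an orthogonal projection, which is the basis of its analysis (see Dennis and Schnabel [4]). In a large problem this says little about individual elements or eigenvalues. If the rows have bounded length and every element is wrong by at most $\varepsilon$, the projection property only bounds the new errors by a multiple of $\varepsilon\sqrt n$. We ask whether one update can really gather many small errors into a large one.

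Neither symmetry nor sparsity can do this alone. Powell's dense symmetric update [11] multiplies the error on both sides by an orthogonal projector, so it does not increase the spectral norm. Schubert's sparse unsymmetric update [12] treats the rows separately, so it multiplies the largest error by at most $\sqrt m$ if rows have at most $m$ elements. When both conditions are imposed, the rows are coupled by a linear system. We show that a bound independent of $n$ then holds for all patterns with seven elements per row, and fails for some patterns with eight.

The closest work on this system is that of Steihaug [14], who bounded its eigenvalues in order to solve it by preconditioned conjugate gradients. Eigenvalue bounds imply exponential decay of the inverse (Demko, Moss and Smith [3]). This answers our question when the graph of the pattern grows subexponentially, which is also the hypothesis of the $\ell^p$ theorem of Bauer, Hua and Keller [1] for graph Laplacians. We make no growth assumption. The analogous question for least squares projections is classical: see Shadrin [13] and Oswald [10] for splines, and Crouzeix and Thomée [2] and Diening, Storn and Tscherpel [6] for finite elements. We know of no treatment of it for the sparse symmetric update.

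The results are stated in Section 2. The upper bound is proved in Section 3 by means of a flow on the graph of the pattern. Section 4 constructs the unfavorable patterns and evaluates the exponents, and Section 5 comments on the scope of the results.

**2. Problem Formulation and Results.** Let $J$ be a symmetric set of pairs from $\{1,\dots,n\}$ that contains the diagonal and has at most $m$ members in each row. Write $i\sim j$ if $(i,j)\in J$ and $i\ne j$. This defines a graph whose degrees are at most
$$d=m-1 .$$
We assume $m\ge4$, which includes the sparser patterns as special cases. Let $\mathcal S$ be the space of real symmetric matrices that vanish outside $J$.

Suppose that $A\in\mathcal S$ approximates $M\in\mathcal S$, and that $y=Mx$ is known for a step $x\neq0$. In optimization, $M$ is the mean of the Hessian along the step. Put $H=M-A$. For a fixed $c>0$, the updated matrix is $A^*=A+E$, where $E\in\mathcal S$ minimizes
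$$\frac1c\sum_i E_{ii}^2+\sum_{i\ne j}E_{ij}^2\qquad\text{subject to } Ex=Hx. \tag{1}$$
The usual update is the case $c=1$. By [15, Eqs. (36), (37)],
$$E_{ii}=2c\lambda_ix_i,\qquad E_{ij}=\lambda_ix_j+\lambda_jx_i\quad(i\sim j),\qquad Q\lambda=Hx, \tag{2}$$
where $Q\in\mathcal S$ has the elements
$$Q_{ii}=2cx_i^2+\sum_{j\sim i}x_j^2,\qquad Q_{ij}=x_ix_j\quad(i\sim j). \tag{3}$$
If $Q_{ii}=0$, then row and column $i$ of $E$ vanish and the index $i$ is deleted from the system. We may therefore assume that every $Q_{ii}$ is positive.

Let $|H|_p$ be the $\ell^p$ norm of the elements of $H$, and let $\|H\|$ be the spectral norm. Define
$$K_p(n,m)=\sup_{J,\;x,\;H\neq0}\ \frac{|E|_p}{|H|_p}. \tag{4}$$
The new error is $M-A^*=H-E$, so its worst amplification differs from $K_p$ by at most one. Since $|H|_\infty\le\|H\|\le m|H|_\infty$ on $\mathcal S$, the number $K_\infty$ also governs the spectral norm. Moreover, $H$ may be any correction that satisfies the constraints, so $K_p$ measures how far $E$ can be from a least change in the norm $|\cdot|_p$.

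For $k,l\geq1$ let
$$\theta(k,l)=\operatorname{arccosh}\Bigl(1+\frac{c}{\sqrt{kl}}\Bigr), \tag{5}$$
and define
$$\eta=\min\Bigl\{\frac{\theta(k,l)}{\log(l/k)}:\ 1\le k<l,\ k+l=d\Bigr\}, \tag{6}$$
where $k$ and $l$ are real. Let $\bar\eta\ge\eta$ be the same minimum over integers. Finally, let $\Gamma_n(t)$ equal $1$, $\log n$ or $n^t$ according as $t<0$, $t=0$ or $t>0$. Throughout, $C$ denotes a positive constant that depends only on $m$, $c$ and $p$.

THEOREM 1. *Let $m\ge4$, $c>0$, $1\le p\le\infty$ and $\delta=|1/p-1/2|$. Then, for all $n\ge2$,*
$$C^{-1}\,\Gamma_n(\delta-\bar\eta)\le K_p(n,m)\le C\,\Gamma_n(\delta-\eta). \tag{7}$$
*If $m\le64$, the two bounds have the same order, because*
$$\eta=\bar\eta=\frac{\operatorname{arccosh}\bigl(1+c/\sqrt{m-2}\bigr)}{\log(m-2)}. \tag{8}$$
*If $c$ is fixed and $m\to\infty$, then $\eta$ and $\bar\eta$ are both asymptotic to $c_0\sqrt{c/m}$, where $c_0=\min_{s>0}2s^{-1}\sqrt{\cosh(s/2)}=0.969\ldots$.*

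COROLLARY 1. *For $m\ge4$, the numbers $K_\infty(n,m)$ are bounded in $n$ if and only if*
$$2c>\bigl(\sqrt{m-2}-1\bigr)^2. \tag{9}$$
*For the usual update this means $m\le7$. If $c=1$ and $m\ge8$, then $K_\infty(n,m)\ge C^{-1}n^{\gamma_m}$, where*
$$\gamma_m=\frac12-\frac{\operatorname{arccosh}\bigl(1+1/\sqrt{m-2}\bigr)}{\log(m-2)}>0, \tag{10}$$
*and this is the exact order when $m\le64$.*

COROLLARY 2. *Let $c=1$.*

(a) *There is an absolute constant $\varepsilon>0$ such that $A^*$ is positive definite whenever $m\le7$, $M$ is positive definite and $\|A-M\|\le\varepsilon\lambda_{\min}(M)$.*

(b) *For each $m\ge8$ and all large $n$, there are a pattern, a step and a diagonal matrix $A$ with $\|A-I\|\le Cn^{-\gamma_m}$ such that the update for $M=I$ is indefinite.*

**3. Justification of the Upper Bound.** We first replace $Q^{-1}$ by a nonnegative matrix. Put $\tau_i=x_i^2/Q_{ii}$, and let $B_{ij}=\sqrt{\tau_i\tau_j}$ if $i\sim j$ and $B_{ij}=0$ otherwise. For any vector $f$, with $z_i=f_i/\sqrt{Q_{ii}}$, we have
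$$f^T(I-B)f=2c\sum_ix_i^2z_i^2+\sum_{i\sim j,\ i<j}\bigl(|x_j|z_i-|x_i|z_j\bigr)^2\ \ge\ 2c\sum_i\tau_if_i^2. \tag{11}$$
Apart from signs and weights, this is the identity [15, Eq. (27)]. Since $f^TBf\le d\sum_i\tau_if_i^2$, it gives an eigenvalue bound of the kind found in [14]:
$$f^Tf\le\kappa\,f^T(I-B)f,\qquad \kappa=1+\frac d{2c}.$$
As $B$ is symmetric and nonnegative, it follows that $\|B\|\le1-1/\kappa$. Hence
$$R=(I-B)^{-1}=I+B+B^2+\cdots$$
is symmetric and nonnegative, and $\|R\|\le\kappa$.

When $Q$ is scaled symmetrically to have unit diagonal, its off-diagonal elements have the moduli $B_{ij}$. By the Neumann series, the inverse of the scaled matrix is dominated elementwise by $R$. Let $h_i$ be the Euclidean length of row $i$ of $H$. Then $|(Hx)_i|\le C\sqrt{Q_{ii}}\,h_i$, and therefore $\sqrt{Q_{ii}}\,|\lambda_i|\le C(Rh)_i$. Equation (2) now gives $|E_{ij}|\le C[(Rh)_i+(Rh)_j]$ for $(i,j)\in J$, so that
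$$|E|_p\le C\,\|R\|_{p\to p}\,|H|_p, \tag{12}$$
where $\|R\|_{p\to p}$ is the operator norm on $\ell^p$. Two lemmas are needed to estimate this norm.

LEMMA 1. *The quantity $\theta(k,l)$ is a convex function of $\log(kl)$. If $k,l,\sigma\ge1$ and $k+l\le\sigma d$, then*
$$\theta(k,l)\ge\eta\log(l/k)-2(1+\eta)\log\sigma. \tag{13}$$

*Proof.* We have $\theta=2\operatorname{arcsinh}\bigl(\sqrt{c/2}\,(kl)^{-1/4}\bigr)$. Its derivative with respect to $\log(kl)$ is increasing and lies in $(-\frac12,0)$.

Suppose that $\sigma=1$. Then (13) is trivial if $l\le k$. Otherwise, multiply $k$ and $l$ by $d/(k+l)$, which does not increase $\theta$, and apply (6).

In general put $k'=\max(1,k/\sigma^2)$ and $l'=\max(1,l/\sigma^2)$. Both $k$ and $l$ are at most $\sigma d-1\le(d-1)\sigma^2$. It follows that $k'+l'\le d$, whether or not one of $k',l'$ equals one. Also $kl\le\sigma^4k'l'$ and $l'/k'\ge\sigma^{-2}l/k$. Hence
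$$\theta(k,l)\ge\theta(k',l')-2\log\sigma\ge\eta\log(l/k)-2(1+\eta)\log\sigma.\qquad\square$$

The next lemma is the main step. We write $1_T$ for the indicator vector of an index set $T$, and $|T|$ for its size.

LEMMA 2. *Let $S$ and $T$ be index sets, let $g=R1_T$, and suppose that $N=\sum_{i\in S}g_i$ is positive. Put $b=\max_{i\in S}g_i/N$. Then*
$$N\le e^{3+2\eta}\,\kappa^{1+\eta}\,\bigl(|S|\,|T|\bigr)^{1/2+\eta}\,b^{2\eta}. \tag{14}$$

*Proof.* The matrix $R$ is block diagonal, with one positive block for each connected component of the graph of $B$. Discard the components that miss $S$ or $T$. This leaves $N$ and $b$ unchanged and does not enlarge the sets. We may thus assume that $g$ and $u=R1_S$ are positive. Define, componentwise,
$$f=\sqrt{gu/N},\qquad\psi=\tfrac12\log(u/g),\qquad\alpha=u1_T/N,\qquad\beta=g1_S/N.$$
The components of $\beta$ sum to one, and so do those of $\alpha$ because $R$ is symmetric. The use of the geometric mean of two positive supersolutions is borrowed from the construction of Hardy weights in [5] and [7].

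Consider the antisymmetric quantities
$$\varphi_{ij}=B_{ij}(g_iu_j-g_ju_i)/N=2B_{ij}f_if_j\sinh(\psi_j-\psi_i).$$
From $Bg=g-1_T$ and $Bu=u-1_S$ we obtain $\sum_j\varphi_{ij}=\alpha_i-\beta_i$. Thus $\varphi$ is a unit flow with sources $\alpha$ and sinks $\beta$. Call $e=(i,j)$ an *arc* if $\varphi_e=\varphi_{ij}>0$. In sums over arcs, $i$ denotes the tail and $j$ the head. For every vector $v$,
$$\sum_e\varphi_e(v_j-v_i)=\sum_i(\beta_i-\alpha_i)v_i. \tag{15}$$
The total flow through a vertex is
$$F_i=\alpha_i+\sum_{e\text{ entering }i}\varphi_e=\beta_i+\sum_{e\text{ leaving }i}\varphi_e. \tag{16}$$
To each arc we attach the numbers
$$a_e=2B_{ij}f_if_j,\quad t_e=\psi_j-\psi_i,\quad l_e=F_i/\varphi_e,\quad k_e=F_j/\varphi_e,\quad\theta_e=\theta(k_e,l_e).$$
Note that $\varphi_e=a_e\sinh t_e$ and $k_e,l_e\ge1$. We shall bound $\sum_e\varphi_e\theta_e$ from above by using (11), and from below by using the restriction on the degrees.

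The equation $g^T(I-B)u=N$ can be written as
$$f^T(I-B)f=1+\sum_ea_e(\cosh t_e-1), \tag{17}$$
since edges without flow contribute nothing to the last sum. By (5),
$$a_e(\cosh\theta_e-1)=2c\,\varphi_e\frac{\sqrt{\tau_i\tau_j}\,f_if_j}{\sqrt{F_iF_j}}\le c\,\varphi_e\Bigl(\frac{\tau_if_i^2}{F_i}+\frac{\tau_jf_j^2}{F_j}\Bigr).$$
By (16), the right-hand sides add up to at most $2c\sum_i\tau_if_i^2$. Therefore (11) and (17) give $\sum_ea_e(\cosh\theta_e-\cosh t_e)\le1$. Convexity implies $\cosh\theta_e-\cosh t_e\ge(\theta_e-t_e)\sinh t_e$, and with (15) we obtain
$$\sum_e\varphi_e\theta_e\le1+\sum_e\varphi_et_e=1+\sum_i(\beta_i-\alpha_i)\psi_i. \tag{18}$$

For the bound from below, put $L=\sum_e\varphi_e$ and suppose first that $L>0$. Let $k$ and $l$ be the geometric means of the $k_e$ and of the $l_e$ with weights $\varphi_e/L$. Each vertex lies on at most $d$ arcs, and $\sum_iF_i=L+1$. The inequality of the means gives
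$$k+l\le\frac1L\sum_e(F_i+F_j)\le d\Bigl(1+\frac1L\Bigr).$$
Apply Jensen's inequality, and then (13) with $\sigma=1+1/L$. Since $L\log\sigma\le1$, we find
$$\sum_e\varphi_e\theta_e\ge L\,\theta(k,l)\ge\eta\sum_e\varphi_e\log\frac{F_i}{F_j}-2(1+\eta).$$
Together with (15) and (18), this yields
$$\eta\sum_i(\alpha_i-\beta_i)\log F_i\le3+2\eta+\sum_i(\beta_i-\alpha_i)\psi_i, \tag{19}$$
where the sums are over $S\cup T$, on which $F$ is positive. If $L=0$, then $\alpha=\beta$ and (19) is trivial.

It remains to estimate these sums. From $\|R\|\le\kappa$ we have $\sum_Su_i\le\kappa|S|$ and $\sum_Tg_i\le\kappa|T|$. Concavity of the logarithm then gives
$$\sum_S\beta_i\log\frac{u_i}{\beta_i}\le\log(\kappa|S|),\qquad\sum_T\alpha_i\log\frac{g_i}{\alpha_i}\le\log(\kappa|T|). \tag{20}$$
Now $2\psi_i=\log(u_i/\beta_i)-\log N$ on $S$, and $-2\psi_i=\log(g_i/\alpha_i)-\log N$ on $T$. Hence
$$\sum_i(\beta_i-\alpha_i)\psi_i\le\log\bigl(\kappa\sqrt{|S|\,|T|}\,/N\bigr). \tag{21}$$
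On $T$ we have $F_i\ge\alpha_i$. On $S$, the second expression in (16) shows that
$$F_i\le\beta_i+g_i(Bu)_i/N=\beta_iu_i\le b^2u_i/\beta_i.$$
Using $\sum_T\alpha_i\log\alpha_i\ge-\log|T|$ and (20), we conclude that
$$\sum_i(\alpha_i-\beta_i)\log F_i\ge-\log|T|-2\log b-\log(\kappa|S|). \tag{22}$$
Substitution of (21) and (22) in (19) gives (14). $\square$

We can now prove the upper bound in (7). Define $q$ by $1/q=\frac12+\eta$. For $t>0$, apply Lemma 2 to $S=\{i:t<g_i\le2t\}$ if this set is not empty. Then $N\ge t|S|$ and $b\le2/|S|$, so (14) gives $|S|\le C|T|t^{-q}$. Adding these bounds for $t,2t,4t,\dots$, we obtain
$$\bigl|\{i:(R1_T)_i>t\}\bigr|\le C\,|T|\,t^{-q}. \tag{23}$$
Because $R$ is symmetric, it is enough to treat $p\le2$.

Suppose first that $\eta<\frac12$, so that $q>1$. By (23), the $i$th largest component of $R1_T$ is at most $C(|T|/i)^{1/q}$. Summation gives $1_S^TR1_T\le C|T|^{1/2+\eta}|S|^{1/2-\eta}$ for all $S$ and $T$. The two sets may be interchanged, so
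$$1_S^TR1_T\le C\,2^{(\mu+\nu)/2-\eta|\mu-\nu|}\qquad\text{if } |T|\le2^\mu,\ |S|\le2^\nu. \tag{24}$$
Given a vector $v\ge0$, rank its components in decreasing order. For $0\le\mu\le\log_2n$, let $T_\mu$ hold the indices whose ranks lie in $[2^\mu,2^{\mu+1})$, and put $\hat v_\mu=2^{\mu/p}\max_{T_\mu}v_i$. Then
$$v\le\sum_\mu2^{-\mu/p}\,\hat v_\mu1_{T_\mu},\qquad\|\hat v\|_p\le2\|v\|_p.$$
Decompose a vector $w\ge0$ in the same way, using the conjugate exponent $p'$. By (24) and Young's inequality,
$$w^TRv\le C\sum_{\mu,\nu}\hat v_\mu\hat w_\nu\,2^{\delta(\nu-\mu)-\eta|\nu-\mu|}\le C\,\|v\|_p\|w\|_{p'}\sum_{|j|\le\log_2n}2^{\delta j-\eta|j|}.$$
The last sum is at most $C\,\Gamma_n(\delta-\eta)$, as required.

Suppose next that $\eta\ge\frac12$ and $p>1$. The proofs of both lemmas remain valid when $\eta$ is replaced by a smaller positive number. Choosing this number in $(\delta,\frac12)$, we obtain $\|R\|_{p\to p}\le C$ from the preceding case.

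Finally, let $\eta\ge\frac12$ and $p=1$. The elements of $R$ are at most $\kappa$. By (23) with $|T|=1$, each column sum is at most
$$\int_0^\kappa\min(n,\,Ct^{-q})\,dt.$$
This is bounded if $\eta>\frac12$, and is at most $C\log n$ if $\eta=\frac12$. In view of (12), the upper bound is proved in all cases.

**4. Unfavorable Patterns and Values of the Exponents.** The map $H\mapsto E$ is the orthogonal projection for the inner product associated with (1). It is selfadjoint, so $K_p$ and $K_{p'}$ agree up to a factor depending on $c$. We may again assume $p\le2$. Also $K_p\ge1$, so only large $n$ and $\delta\ge\bar\eta$ need attention.

Take integers $k$ and $l$ that attain $\bar\eta$. Put $\rho=l/k$ and $\theta=\theta(k,l)$, so that $e^\theta=\rho^{\bar\eta}$. We build a graph with levels $r=0,\dots,\Lambda$ of sizes
$$n_0=k,\qquad n_{r+1}=\lfloor\rho n_r\rfloor.$$
With $\xi=(k-1)/(l-k)$ we have $n_{r+1}-\xi\ge\rho(n_r-\xi)$ and $n_0-\xi\geq1$. Hence $\rho^r\le n_r\le k\rho^r$.

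Number each level from zero, and join vertex $j$ of level $r+1$ to the vertices $jk,\dots,jk+k-1$ (modulo $n_r$) of level $r$. Every vertex outside level $0$ then has exactly $k$ neighbors in the preceding level, and every vertex has at most $l$ in the next one. For $k=1$ the graph is a complete $l$-ary tree. Choose $\Lambda$ as large as $n$ allows, so that $\rho^\Lambda\ge n/C$. The unused indices are isolated vertices on which $x$ and $H$ vanish, and they are ignored below.

Let $x_i=\rho^{-r/4}$ on level $r$, and define the matrix $P$ by
$$(Pu)_i=2cu_i+\sum_{j\sim i}(x_j/x_i)^2(u_i-u_j).$$
It is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal elements, so $P^{-1}\ge0$. If $\lambda_i=(-1)^rx_iu_i$ on level $r$, then (3) gives $(Q\lambda)_i=(-1)^rx_i^3(Pu)_i$. Consequently, for a diagonal matrix $H$ and any vector $z$,
$$H_{ii}=(-1)^rx_i^2z_i\quad\text{implies}\quad E_{ii}=2c(-1)^rx_i^2(P^{-1}z)_i. \tag{25}$$

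Fix a level $s$, and let $v$ equal $e^{-\theta(r-s)}$ on the levels $r\ge s$ and zero elsewhere. The coefficients $(x_j/x_i)^2$ add up to $\sqrt{kl}$ over the preceding level, when there is one, and to at most $\sqrt{kl}$ over the next. On the levels $r>s$ we therefore have
$$(Pv)_i\le v_i\bigl[2c+\sqrt{kl}\,(2-e^\theta-e^{-\theta})\bigr]=0.$$
Also $(Pv)_i\le0$ for $r<s$, and $(Pv)_i\le2c+2\sqrt{kl}$ for $r=s$. Hence $P^{-1}$ maps the indicator of level $s$ to a vector that is at least $v/C$.

Now take $z=\rho^{-\delta s}\zeta_s$ on level $s$, where $\zeta_0,\dots,\zeta_\Lambda\ge0$. Since $p(\frac12+\delta)=1$, relation (25) and the bounds on $n_r$ give
$$|H|_p^p\le C\sum_{s=0}^\Lambda\zeta_s^p,\qquad\sum_i|E_{ii}|^p\ge C^{-1}\sum_{r=0}^\Lambda\Bigl(\sum_{s\le r}\rho^{(\delta-\bar\eta)(r-s)}\zeta_s\Bigr)^p. \tag{26}$$
If $\delta>\bar\eta$, the choice $\zeta=(1,0,\dots,0)$ gives $K_p\ge C^{-1}n^{\delta-\bar\eta}$. If $\delta=\bar\eta$, the choice $\zeta=(1,\dots,1)$ gives $K_p\ge\Lambda/C$, and $\Lambda$ is of order $\log n$. This proves (7).

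To evaluate the exponents, describe the pairs in (6) by $s=\log(l/k)$, where $0<s\le\log(d-1)$. Then (5) becomes
$$\sinh^2(\theta/2)=(c/d)\cosh(s/2), \tag{27}$$
and differentiation gives
$$\theta'(s)=\tfrac12\tanh(s/2)\tanh(\theta/2)\le\tfrac14\,\theta\tanh(s/2).$$
Thus $\theta/s$ decreases as long as $s\tanh(s/2)\le4$. For $d\le63$ this holds on the whole interval, because $\frac{61}{63}\log62=3.996\ldots<4$. The minimum (6) is then attained at $k=1$, which proves (8).

The right-hand side of (27) is at most $c/(2\sqrt{d-1})$. Hence $\theta=(2+o(1))\sqrt{(c/d)\cosh(s/2)}$ uniformly in $s$ as $d\to\infty$, and $\eta\ge(c_0-o(1))\sqrt{c/d}$. If $s_0$ attains $c_0$, the integer $k$ nearest to $d/(1+e^{s_0})$ shows that $\bar\eta\le(c_0+o(1))\sqrt{c/d}$. The proof of Theorem 1 is complete.

*Proof of Corollary 1.* We have $\cosh(\frac12\log(l/k))=(k+l)/(2\sqrt{kl})$. Therefore $\theta(k,l)-\frac12\log(l/k)$ has the sign of $2c-(\sqrt l-\sqrt k)^2$. Among the pairs in (6), the latter expression is least at $k=1$, $l=m-2$. So $\eta>\frac12$ if (9) holds and $\bar\eta\le\frac12$ if it does not, and we apply (7) with $\delta=\frac12$. For $c=1$, note that
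$$(\sqrt5-1)^2<2<(\sqrt6-1)^2,$$
and that $\frac12-\bar\eta\ge\gamma_m$. The exact order for $m\le64$ follows from (8). $\square$

*Proof of Corollary 2.* For $m\le7$, Corollary 1 gives $\|A^*-M\|\le C\|A-M\|$ with an absolute constant, which proves (a).

For (b), use the pattern and step constructed above, and put $X=\operatorname{diag}(x)$. When $H$ is diagonal, the diagonal of $E$ is obtained from that of $H$ by the symmetric matrix $2XQ^{-1}X$. By (26), the norm of this matrix on $\ell^1$ is at least $C^{-1}n^{\gamma_m}$, and by symmetry so is its norm on $\ell^\infty$. Hence some diagonal $H$ with $\|H\|\le Cn^{-\gamma_m}$ gives $E_{ii}=-3$ for some $i$. Take $A=I-H$. Then $A^*_{ii}<0$ for large $n$, while $x^TA^*x=x^Tx>0$. $\square$

**5. Additional Remarks.** For the usual update, Theorem 1 gives the following rounded values.

| $m$ | order of $K_\infty$ | range in which $K_p$ is bounded |
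|---|---|---|
| $\le7$ | $1$ | $1\le p\le\infty$ |
| $8$ | $n^{0.011}$ | $1.012<p<87.4$ |
| $9$ | $n^{0.066}$ | $1.071<p<15.1$ |
| $27$ | $n^{0.307}$ | $1.442<p<3.26$ |
| $64$ | $n^{0.379}$ | $1.611<p<2.64$ |

In the last four rows, $K_p$ is of order $\log n$ at both ends of the range. The growth for $m=8$ is very slow. For large $m$, however, the exponent approaches the value $\frac12$ permitted by the Frobenius estimate, and the stable range shrinks to $p=2$.

The right-hand side of (9) equals $d-2\sqrt{d-1}$, the bottom of the spectrum of the Laplacian on the infinite $d$-regular tree (Kesten [8]). The left-hand side is the coefficient in (11) that comes from the freedom to change the diagonal. The threshold is the point where these two numbers cross. Nevertheless, the trees of Section 4 are not the worst examples for large $m$, where the best choice has $l/k$ near $e^{s_0}\approx62$.

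Condition (9) also provides a remedy. With $c=m/2$, the update is bounded in the spectral norm and in each norm $|\cdot|_p$, independently of $n$, of the step and of the pattern. Only the diagonal of $Q$ and the formula for $E_{ii}$ are altered, so the system remains sparse and positive definite.

No remedy is needed for a fixed stencil on a regular grid. The series for $R$ shows that $R_{ij}\le\kappa(1-1/\kappa)^r$ when $i$ and $j$ are at distance $r$, and this is summable on graphs of uniformly subexponential growth. Such decay estimates do not give the threshold. For $m=7$ and $c=1$, the bound $\|B\|\le\frac34$ and the theorem of [3] yield a decay of about $0.45^r$, whereas there may be $6\cdot5^{r-1}$ vertices at distance $r$.

Two matters are left open. For $m>64$, we have not closed the gap between $\eta$ and $\bar\eta$ when the minimum (6) is not attained at an integer. This does not affect the criterion (9). Also, all the bounds concern a single update, and we make no claim about long sequences of updates.

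**6. Conclusion.** One sparse and symmetric least change update is stable in the spectral and maximum norms, uniformly in the dimension, the step and the pattern, exactly when the rows are limited to at most seven elements. With eight, an approximation arbitrarily close to the identity Hessian can be made indefinite if the dimension is large enough. For any fixed row length, stability is recovered by making changes to the diagonal sufficiently cheap.
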